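# A SHARP COOLING LIMIT FOR TRACKING THE BOLTZMANN DISTRIBUTIONS OF SUBANALYTIC BLACK-BOX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based annealing tries to keep its sampling distribution close to the Boltzmann distribution while the temperature $T_k$ falls to zero. We determine how fast the temperature can fall when one candidate solution is evaluated per iteration. The objective is an unknown bounded subanalytic function on $[0,1]^d$, $d\ge2$, possibly discontinuous, with a well-separated maximizer and near-optimal sets of positive volume. A single algorithm can drive the total variation error to zero in probability for every such objective if and only if $\ln(1/T_k)=o(k^{1/(d-1)})$. More generally, as $T\to0$, the optimal number of evaluations for drawing $N$ Boltzmann samples of fixed conditional accuracy has order $L\min\{N,L^{d-2}\}$, where $L=\lceil\log_2(1/T)\rceil$. Only function evaluations are counted, and the constants depend on the objective and the accuracy.

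## 1 INTRODUCTION

Consider the problem
$$x^*\in\arg\max_{x\in\mathbb X}H(x),\qquad \mathbb X=[0,1]^d,\quad d\ge2,\tag{1}$$
where $H$ is bounded and can be accessed only through its exact values. The Boltzmann distribution at temperature $T$ has density
$$g_T(x)=e^{H(x)/T}/Z_T,\qquad Z_T=\int_{\mathbb X}e^{H(x)/T}\,dx .$$
Annealing Adaptive Search (Romeijn and Smith 1994) solves (1) by drawing its $k$th candidate from $g_{T_k}$, but it does not say how to produce that draw. The MARS algorithm of Hu and Hu (2011) samples from a surrogate model that is fitted to $g_{T_k}$ using a growing population. Zhang and Hu (2017), whose work is our starting point, use two time scales to reduce the population to one candidate, and they cool at stretched-exponential rates. Their model is Gaussian and their analysis concerns its moments.

This leaves open whether a method with one candidate per iteration can reproduce the Boltzmann distributions themselves, and at what cooling rate. We answer this for globally subanalytic objectives. The class contains every bounded function defined by finitely many arithmetic operations, roots, branches on inequalities, and analytic functions restricted to compact boxes. It allows jumps, cusps and degenerate curved ridges. Under the two assumptions that Zhang and Hu place on the maximizer, we prove the following.

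- If $T_k\to0$ and $\ln(1/T_k)=o(k^{1/(d-1)})$, one algorithm keeps its model asymptotically equal to $g_{T_k}$ in total variation, for every such $H$. Convergence is in probability, and w.p.1 when $d\ge3$ (Theorem 2). For any other schedule with $T_k\to0$, no algorithm does so (Corollary 1).
- At fixed accuracy and as $T\to0$, drawing $N$ samples takes $O(L\min\{N,L^{d-2}\})$ evaluations, with a constant that depends on $H$ and the accuracy (Theorem 1). This order is optimal for the class (Theorem 3).

Thus one sample costs order $L$ in every dimension, whereas a model that supplies arbitrarily many costs order $L^{d-1}$. For the recursion $T_{k+1}=(1-\lambda_k)T_k$ with $\lambda_k\asymp k^{-a}$ and $0<a<1$, tracking is possible exactly when $a>(d-2)/(d-1)$. The step-size conditions of Zhang and Hu admit every $a\in(1/2,1)$. All these schedules can be tracked when $d\le3$, and some cannot when $d\ge4$.

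Earlier guarantees need slower cooling or more regularity. The classical analysis of Metropolis annealing on multimodal landscapes uses $T_k$ of order $1/\ln k$ (Holley and Stroock 1988). For densities of finite smoothness, the minimax errors of black-box sampling decay polynomially in the number of evaluations (Achddou et al. 2019, Holzmüller and Bach 2023). Logarithmic dependence on scale is known under log-concavity (Kalai and Vempala 2006, Chewi et al. 2023). Zech and Marzouk (2022) approximate a fixed positive analytic density rapidly by triangular maps. For optimization alone, Bartlett, Gabillon, and Valko (2019) obtain nearly geometric convergence when the near-optimality dimension is zero, and polynomial rates otherwise. We know of no published polylogarithmic bound for Boltzmann sampling over the present class.

Our algorithm enumerates programs in the manner of Levin (1973). It establishes the evaluation complexity and is not proposed for practical use.

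Section 2 describes the algorithm and Section 3 analyzes it. Section 4 constructs the examples behind the lower bound, and Section 5 concludes.

## 2 A TWO-TIME-SCALE SHEAR-MODEL ALGORITHM

We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Random points $Y_1,\dots,Y_N$ are *$\eta$-accurate* at temperature $T$ if
$$E\,\big\|\mathrm{Law}(Y_j\mid Y_1,\dots,Y_{j-1})-g_T\big\|\le\eta\qquad\text{for every }j\le N.\tag{2}$$
By convexity, independent draws from a random model $q$ with $E\|q-g_T\|\le\eta$ satisfy (2).

For $y\in(0,\infty)^d$ and $\nu\in\mathbb Q^d$, put $y^\nu=\prod_iy_i^{\nu_i}$, $p=(-\ln y_1,\dots,-\ln y_d)$ and $y_{<i}=(y_1,\dots,y_{i-1})$. A *program* is a finite list of instructions that uses rational constants, exact arithmetic, elementary functions, comparisons, uniform random numbers and evaluations of $H$.

**Definition 1** A *patch* consists of a rational $c>0$, a vector $\nu\in\mathbb Q^d$, a choice of $d$ signs, and a bounded set $R\subset(0,\infty)^d$ of positive volume that is a rational polyhedron in the coordinates $p$. A *template* is a finite list of patches together with a program that returns numbers $\theta_{j,i}(y_{<i})$ for each patch $j$ and each $i\le d$.

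The random numbers of the program are drawn once and reused at every call, so each $\theta_{j,i}$ is a measurable function. The shear
$$\Psi_j(y)_i=\theta_{j,i}(y_{<i})\pm y_i$$
is then a volume-preserving bijection of $\mathbb R^d$. The model of the template is
$$q(x)\ \propto\ \sum_jh_j(\Psi_j^{-1}x),\qquad h_j(y)=\mathbf 1_{R_j}(y)\exp(-c_jy^{\nu_j}/T).\tag{3}$$
Its normalizing constant does not involve the program. A draw takes $d$ calls, and a value of the density takes $d$ calls per patch.

### 2.1 Algorithm Description

There are countably many templates, and we fix an enumeration. Given an effort level $m$, the *eligible* templates are those among the first $m$ that have at most $m$ patches. Their programs receive an integer $L$ and run in one of two modes.

- In *stored mode*, a training run may use $mL^{d-1}$ evaluations, and later calls may use none.
- In *on-demand mode*, there is no training, and each call may use $mL$ evaluations.

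A run is stopped, with output zero, if it would exceed its allowance or $2^L$ operations.

To *select* a model at temperature $T$ with $r$ batches, draw $r$ batches of $m^3$ points from each eligible model $q$. In each batch, average
$$\big(\mathbf 1_{\mathbb X}(X)\,e^{H(X)/T}/q(X)\big)^{1/2}.\tag{4}$$
Choose the model with the largest median of batch averages, or the uniform distribution if no template is eligible. No ratio of expectations is estimated. Whenever a point outside $\mathbb X$ is to be evaluated or reported, we use its nearest point in $\mathbb X$. This cannot increase the distance to $g_T$.

The **fixed-temperature procedure** has inputs $T,N,m$ and sets $L=\lceil\log_2(1/T)\rceil$. It uses on-demand mode if $N<L^{d-2}$ and stored mode otherwise. It selects a model with $r=1$ and returns $N$ independent draws from it.

For a cooling schedule, model building runs on a slow time scale.

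**Shear-Model Annealing Search (SMAS)**

**Step 0:** Choose integers $m_b\uparrow\infty$ and probabilities $\delta_k\downarrow0$. Start a background process with stages $b=1,2,\dots$. Stage $b$ uses $L=2^b$ and $m=m_b$, and trains the eligible templates in stored mode. It then selects a model with $r=L^{d-2}$ at each temperature $2^{-i/m}$, $mL/2\le i\le mL$. The process pauses whenever it needs a value of $H$. Set $k=1$.

**Step 1:** Find $b$ with $2^{-2^b}<T_k\le2^{-2^{b-1}}$. If stage $b$ exists and has finished, let $\hat q_k$ be its selected model at the temperature nearest to $T_k$. Otherwise let $\hat q_k$ be uniform.

**Step 2:** Let $q_k$ give weight $1-\delta_k$ to $\hat q_k$ and weight $\delta_k$ to the point at which the background process is waiting. Draw $X_k$ from $q_k$ and evaluate $H(X_k)$.

**Step 3:** If the second component was used, pass the value to the background process and run it until it pauses again. Increase $k$ by one and return to Step 1.

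## 3 CONVERGENCE OF SMAS

The first two assumptions are those of Zhang and Hu (2017). We use none of their convergence results.

**Assumptions:**

**A1.** The set $\{H\ge h\}$ has positive volume for every $h<H(x^*)$.

**A2.** Outside any neighborhood of $x^*$, the supremum of $H$ is less than $H(x^*)$.

**A3.** $H$ is bounded and globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. From now on we omit "globally".

Fix an integer $h_0<\inf H$. Let $S\subset\mathbb R^{d+1}$ be the interior of the closure of $\{(x,h):x\in\mathbb X,\ h_0<h<H(x)\}$. The two sets differ by a null set. Hence one evaluation, at a uniformly random point within distance $\rho$ of $w$, decides w.p.1 whether $w\in S$, provided $\operatorname{dist}(w,\partial S)>\rho$.

We call a set or function *definable* if it is first-order definable **without parameters** in $(\mathbb R,<,+,\cdot,S)$. Definable objects are subanalytic, but the converse fails. The distinction matters because we will show that definable quantities can be recovered from the black box. The function $H(x^*)-H$ agrees almost everywhere with a definable function $\Delta\ge0$, by A1, and $\Delta>0$ almost everywhere, by A2.

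We use five published facts.

**F1** (van den Dries 1998). Definable sets and functions have finite definable $C^2$ cell decompositions, and definable families have definable selections. The finite members of a definable family have bounded size. For nonempty definable $A$, $\dim(\bar A\setminus A)<\dim A$. If $A$ is definable and nowhere dense, there is an open set of directions in which every line meets $A$ in a finite set.

**F2** (van den Dries 1986). A positive subanalytic function of $\varepsilon$ lies between $\varepsilon^C$ and $\varepsilon^{-C}$ for some $C$ and all small $\varepsilon$. In particular, when compactness supplies a radius, bound or modulus for each member of a subanalytic family indexed by $\varepsilon$, that quantity can be taken to be a power of $\varepsilon$.

**F3** (Denef and van den Dries 1988; van den Dries, Macintyre, and Marker 1994). A subanalytic function is given piecewise by finitely many *terms*. These are built from constants, sums, products, reciprocals, roots, and analytic functions restricted to $[-1,1]^n$. The pieces are defined by signs of terms.

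**F4** (van den Dries and Speissegger 2002). For a definable $f(x',s)$, there is a finite definable partition on each part of which $|f|\asymp a(x')|s-\theta(x')|^q$, with $a\ge0$ and $\theta$ definable and $q\in\mathbb Q$. Here $\asymp$ denotes equality up to constant factors. Any parameters in this statement can be removed by definable selection.

**F5** (Hoffman 1952). The distance from a point to a nonempty polyhedron $\{Mp\le b\}$ is at most a constant, depending only on $M$, times the largest constraint violation at that point.

The constants $c,C>0$ may depend on $H$ and on objects already fixed.

### 3.1 Expansions at Generic Points

Let $W\ne\{0\}$ be a rational subspace of $\mathbb R^n$. For $y\in(0,\infty)^n$, let $u$ be the vector of monomials $y^e$, where $e$ runs through a rational basis of $W^\perp$. For $a\in W\setminus\{0\}$, the phrase *near $(a,u_0)$* means for all $y$ such that $|p|$ is large, $p/|p|$ is close to $a/|a|$, and $u$ is close to $u_0$. The *order* of $y^\nu$ is $\langle\nu,a\rangle$.

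A function $f$ is *normal* at $(a,u_0)$ if, near that point, either $f\equiv0$ or
$$f=\sigma^\mu\,U(u,\sigma).\tag{5}$$
Here $\sigma$ consists of monomials of positive order whose exponents complete those of $u$ to a basis, $\mu$ is an integer vector, and $U$ is analytic and nonzero at $(u_0,0)$. The following lemma is a multivariable form of the Puiseux theorem with parameters (Pawłucki 1984).

**Lemma 1** A subanalytic $f$ is normal on an open set of pairs $(a,u_0)$ of full measure. If $f$ is definable, the Taylor coefficients of $U$ in $\sigma$ are definable analytic functions of $u$ on a rational box around $u_0$.

*Proof.* Openness is clear. By Fubini's theorem, it suffices to fix $a$ with $\langle\nu,a\rangle\ne0$ for all rational $\nu\notin W^\perp$ and to prove normality for almost every $u_0$. Normal functions have constant sign, so by F3 we may use induction on terms.

Given finitely many monomials of positive order, choose a rational simplicial cone in $W$ around $a$ on which all their exponents are positive. Take the exponents of $\sigma$ to be the dual basis, divided by a suitable integer. Each given monomial is then a product of nonnegative integer powers of $\sigma$ and rational powers of $u$. Thus finitely many normal functions can be written with a common $\sigma$, and products, reciprocals and roots preserve normality.

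A bounded normal function is analytic in $(u,\sigma)$ after such a change. Hence sums, and restricted analytic functions of normal functions, have the form (5) with $U$ analytic but possibly zero at $(u_0,0)$. Suppose $U=\sum_\beta U_\beta(u)\sigma^\beta$ is not identically zero. Let $\beta_0$ be the unique exponent of least order in its support. The support has finitely many coordinatewise minimal elements $\beta_0,\dots,\beta_l$, so $U$ is a combination of the $\sigma^{\beta_i}$ with analytic coefficients. The monomials $\sigma^{\beta_i-\beta_0}$, $i\ge1$, have positive order. After another change of $\sigma$, the quotient $U/\sigma^{\beta_0}$ is analytic and equals $U_{\beta_0}(u)$ at $\sigma=0$. This is nonzero for almost every nearby $u$, which completes the induction.

Finally, the Taylor coefficients are limits of derivatives of $\sigma^{-\mu}f$ as $p\to\infty$ in a rational direction close to $a$, with $u$ fixed. Such limits are definable. ∎

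### 3.2 Computing Definable Functions

A definable function may be specified by many quantifiers and may describe the boundary of $S$ at singular points. We show that its generic values can nevertheless be computed at a constant cost per bit. The reduction to nonsingular equations follows the pattern of theorems of the complement (Wilkie 1999).

In this subsection we make a rational linear change of coordinates, using F1, so that every vertical line meets $\partial S$ in a finite set. A boundary point is *regular* if, near it, $S$ is one side of a $C^2$ graph $w_{d+1}=\gamma(w_1,\dots,w_d)$. Since $S$ is the interior of its closure, all boundary points on almost every vertical line are regular.

A *system* with parameters $(\varepsilon,x)$ has as many equations as unknowns $z$. Each equation has the form
$$P(\varepsilon,x,z)=0\qquad\text{or}\qquad Q(\varepsilon,x,z)\in\partial S,$$
where $P$ and the coordinates of $Q$ are polynomials over $\mathbb Q[\varepsilon,1/\varepsilon]$. Near a regular point, the second form reads $Q_{d+1}-\gamma(Q_1,\dots,Q_d)=0$. A solution is *simple* if all its boundary points are regular and the Jacobian in $z$ is invertible. The system *certifies* the first coordinate of each simple solution.

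Let $\mathcal A$ be the class of definable functions $f(\varepsilon,x)$, continuous in $x\in\mathbb R^n$ for small $\varepsilon>0$, with the following property. For every $K$, some finite list of systems certifies a number within $\varepsilon^K$ of $f(\varepsilon,x)$, for almost all $(\varepsilon,x)$ with $\varepsilon$ small and $|x|\le K$.

The class contains the polynomials over $\mathbb Q[\varepsilon,1/\varepsilon]$. By combining systems and using F2, it is closed under sums, products, maxima and minima, and under adding or permuting variables. It contains every definable function, continuous in $x$, that its members approximate within $\varepsilon^K$ on $|x|\le K$ for every $K$. It also contains
$$\ell(w',s)=\int_{-\infty}^s\mathbf 1_S(w',v)\,dv .$$
Indeed, $\ell$ is continuous by dominated convergence. It is a signed sum of boundedly many boundary heights above $w'$ and possibly $s$.

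**Lemma 2** (a) If $f(\varepsilon,x,s)\in\mathcal A$, then its minimum over $s$ in a compact rational interval belongs to $\mathcal A$.

(b) Let $\varphi(\varepsilon,y)\in\mathcal A$ be nonnegative, with nonempty zero set $A_\varepsilon$ in a compact rational box. If $f(\varepsilon,x,y)\in\mathcal A$, then $\min_{y\in A_\varepsilon}f\in\mathcal A$.

*Proof.* (a) Take the interval to be $[0,1]$. Fix $K$, let $|x|\le K$, and put $\tau=\varepsilon^{K+1}$. Set
$$\phi(s)=f(\varepsilon,x,s)+\varepsilon^{-M}\operatorname{dist}(s,[0,1]).$$
By F2 we can choose $M$ so that $\phi_*=\min_{[-1,2]}\phi$ is within $\tau$ of the desired minimum, and $\phi>\phi_*+1$ on $[-1,2]\setminus(-\frac12,\frac32)$. Choose a power $h$ of $\varepsilon$ such that $\phi$ varies by at most $\tau$ on subintervals of length $h$.

Let $s_*$ minimize $\phi$ on $[-1,2]$, and put $D(s)=\phi(s+h)-\phi(s)$. Then $D(s_*-h)\le0$. If $D\le\tau h$ on $[s_*-h,s]$ and $s\le\frac32$, stepping back from $s$ in steps of length $h$ gives $\phi(s)\le\phi_*+4\tau$. Consequently $D$ reaches $\tau h$ before $s=\frac32$. We obtain an interval $I$ on which $\phi\le\phi_*+4\tau$ and $D$ takes every value in $[0,\tau h]$.

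Select definably a certified approximation $\tilde\phi$ of $\phi$ with error at most $\varepsilon\tau h$, together with its simple solution $z(s)$. Put $\tilde D(s)=\tilde\phi(s+h)-\tilde\phi(s)$. By F1 there is a constant $J$ such that, for almost all $(\varepsilon,x)$, at most $J$ breakpoints divide $I$ into intervals with two properties:

- $z(s)$ and $z(s+h)$ are $C^1$ simple solutions of fixed systems;
- $\tilde D$ is constant or has nonvanishing derivative.

Fix $J+1$ disjoint closed rational intervals of positive length in $(0,1)$. One of them contains no value of $D/(\tau h)$ at a breakpoint. On some subinterval of $I$, the function $D/(\tau h)$ stays in this interval and passes from one end to the other. That subinterval has no breakpoint. Since $|\tilde D-D|\le2\varepsilon\tau h$, for small $\varepsilon$ it contains a point $s$ with $\tilde D(s)=c\tau h$ and $\tilde D'(s)\ne0$, where $c$ is the midpoint of the chosen interval.

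Join the two systems, treat $s$ as an unknown, and add the equation $\tilde D=c\tau h$, which is linear in their unknowns. Up to sign, the new Jacobian determinant is $\tilde D'(s)$ times the product of the old ones. The new system therefore certifies $\tilde\phi(s)$, which is within $6\tau$ of the desired minimum. Only finitely many systems arise in this way.

(b) By (a), the minimum of $f+\varepsilon^{-M}\varphi$ over the box belongs to $\mathcal A$. By compactness and F2, it is within $\varepsilon^K$ of $\min_{A_\varepsilon}f$ on $|x|\le K$ when $M$ is large. ∎

Call a compact definable set $A$ *good* if it is empty or $d_A\in\mathcal A$, where $d_A$ is the distance to $A$ in the maximum norm.

**Lemma 3** Every compact definable set is good.

*Proof.* By Lemma 2(b), the zero set in a rational box of an $\varepsilon$-independent member of $\mathcal A$ is good. Hence good sets are closed under finite unions, intersections, products, coordinate permutations and projections.

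If $A$ and $B$ are good, so is $\overline{A\setminus B}$. To see this, apply Lemma 2(b) to $\varphi=d_A+\max\{\varepsilon^M-d_B,0\}$. By F2, its zero set is within Hausdorff distance $\varepsilon^K$ of $\overline{A\setminus B}$ for large $M$.

Let $\mathcal B$ consist of the finite unions of differences of good sets. It is closed under unions, differences and products, and its members have good closures. We show that it is closed under the projection $\pi(x,s)=x$.

Let $Y=A\setminus B$, with $Y$ and $B$ nonempty, and argue by induction on $\dim\pi Y$. The set $F=\pi\bar Y$ is good. For $x\in F$, put
$$G(x)=\max\{d_B(x,s):(x,s)\in A\},$$
which is positive exactly on $\pi Y$. The set $E=\{(x,v)\in F\times[0,1]:v\le G(x)\}$ is a projection of a good set, so it is good. Therefore
$$F'=\{x:(x,0)\in\overline{(F\times[0,1])\setminus E}\}$$
is good, and $F\setminus F'\subset\pi Y$. Each point of $F'$ lies in $F\setminus\pi Y$ or is a discontinuity of $G$ on $F$. Thus $\dim F'<\dim F$ by F1. The identity
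$$\pi Y=(F\setminus F')\cup\pi\big(Y\cap(F'\times\mathbb R)\big)$$
completes the induction.

The class $\mathcal B$ contains all bounded semialgebraic sets defined over $\mathbb Q$. It also contains $\bar S$, which is the closure of the projection to $(w',s)$ of
$$\{(w',s,v):\ v>s,\ \ell(w',v)-\ell(w',s)=v-s\}.$$
Now consider the sets whose images under the coordinatewise map $x\mapsto x/(1+|x|)$ lie in $\mathcal B$. A bounded set has this property exactly when it lies in $\mathcal B$. These sets are closed under Boolean operations, products, permutations and projections. They include $\bar S$ and the semialgebraic sets over $\mathbb Q$. Since $S$ is the interior of $\bar S$, they include all definable sets. ∎

The next proof combines bisection with an extrapolation similar to the power-series method of Morgan, Sommese, and Wampler (1992).

**Lemma 4** Let $f$ be a bounded definable function on a rational box in $\mathbb R^n$, $n\ge0$. Almost every point has a neighborhood on which one program computes $f(x)$ within $2^{-L}$, w.p.1, using $O(L)$ evaluations and polynomially many operations in $L$.

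*Proof.* Let $\Gamma$ be the closure of the graph of $f$. By Lemmas 2 and 3, the function
$$\min_{(x',v)\in\Gamma}\big(v+|x-x'|_\infty/\varepsilon\big)$$
belongs to $\mathcal A$. It tends to $f(x)$ as $\varepsilon\to0$ at every continuity point of $f$. Select definably a simple solution $z(\varepsilon,x)$ that certifies it within $\varepsilon$.

Outside a nowhere dense definable subset of $\{\varepsilon>0\}$, the selection is continuous and its system is locally constant. By F1, the closure of that subset meets $\{\varepsilon=0\}$ in dimension less than $n$. Apply Lemma 1 with $W$ the $\varepsilon$-axis, after translating $x$ into the positive orthant. On a compact box around almost every point, and for small $\varepsilon$, we find that $z$ solves one fixed system and that
$$z(\rho^q,x)=\rho^{-l}V(\rho,x),\qquad z_1(\rho^q,x)=f(x)+O(\rho),\tag{6}$$
where $q\ge1$ and $l\ge0$ are integers and $V$ is analytic at $\rho=0$.

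*Correction.* Write the system locally as $G(z)=0$. By compactness and F2, there is $C$ such that $G$ is defined within distance $\varepsilon^C$ of the solution, and $DG$, $DG^{-1}$ and $D^2G$ have norms at most $\varepsilon^{-C}$ there. Likewise, each graph $\gamma$ is the only part of $\partial S$ in a cylinder whose dimensions are powers of $\varepsilon$.

Vertical bisection therefore computes $G$ within any fixed power of $\varepsilon$ using $O(\ln(1/\varepsilon))$ evaluations. Finite differences do the same for $DG$. For any fixed $B$, a Newton step can thus turn an error $e$ into $O(\varepsilon^{-2C}e^2)+\varepsilon^{B+1}$. With $A=2C+1$, a bounded number of steps improves an error $\varepsilon^A$ to $\varepsilon^B$. The exponent $A$ does not depend on $B$.

*Prediction.* Fix an integer $R>2(qA+l)$, and let $\rho_j=2^{-2^j}$. Suppose that $V(i\rho_j,x)$ is known within $\rho_j^R$ for $i=1,\dots,R$. Polynomial interpolation gives $V(\cdot,x)$ on $[0,R\rho_j]$ within $O(\rho_j^R)$. It therefore predicts $z$ at each $\varepsilon=(i\rho_{j+1})^q$ within $O(\rho_{j+1}^{R/2-l})$, which is less than $\varepsilon^A$ for large $j$. Correction restores the hypothesis at level $j+1$ using $O(2^j)$ evaluations.

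Start at a fixed large level. After shrinking the box, finitely many rational vectors are valid initial predictions for all $x$ in it, and we include them in the program. By (6), we may stop once $2^j\ge L+C$. The total cost is $\sum_jO(2^j)=O(L)$. ∎

### 3.3 The Shape of the Boltzmann Distribution

Put $t=\ln(1/T)$. Monomial coordinates are a standard tool for Laplace integrals (Watanabe 2009). We need coordinates that are both triangular and definable.

**Lemma 5** Under A1–A3, $\mathbb X$ is, up to a null set, a finite disjoint union of definable pieces $\Omega$ with coordinates
$$x_i=\theta_i(y_{<i})\pm y_i,\qquad 0<y_i<2,$$
where the $\theta_i$ are definable. Each piece either has $g_T(\Omega)\to0$ as $T\to0$, or has the following property. There is a rational polytope $\Phi$ of dimension $\kappa$ such that $0\notin\operatorname{aff}\Phi$, the first coordinate is not identically zero on $\Phi$, and the density of $p$ on the piece under $g_T$ is at most
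$$Ct^{-\kappa}\exp\big(-c\operatorname{dist}(p,t\Phi)\big).\tag{7}$$
Moreover, for small $T$ and $T'$,
$$E_{g_T}[\Delta]\le CT,\qquad\|g_T-g_{T'}\|\le C|\ln(T/T')|.\tag{8}$$

*Proof.* We first treat any finite family of nonnegative definable functions. We claim that there are pieces
$$\Omega=\{\alpha_i(y_{<i})<y_i<\beta_i(y_{<i}),\ i\le d\},\qquad 0\le2\alpha_i\le\beta_i,$$
on which each given function, and each $\alpha_i$ and $\beta_i$, is zero or comparable to a monomial in its variables.

Apply F4 in the last variable $s$. The functions can be given a common center. Indeed, if $\theta$ is the center nearest to $s$, then $|s-\theta'|\asymp\max\{|s-\theta|,|\theta-\theta'|\}$ for every other center $\theta'$, and we subdivide accordingly. After cell decomposition, each fiber is an interval $\alpha<|s-\theta|<\beta$ on one side of $\theta$. Where $\beta<2\alpha$, the functions are constant on the fiber up to bounded factors, so we move the center to an endpoint. Induction on dimension, applied to the coefficients, the endpoints and the indicator of the base, proves the claim. Also $\beta_i\le2(\beta_i-\alpha_i)\le2$.

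Apply the claim to $\Delta$, so that $\Delta\asymp y^\nu$ on a piece. Replace $\alpha_i$ and $\beta_i$ by their monomials and make the inequalities weak. In the coordinates $p$, this defines a rational polyhedral cone $\Pi$ with two properties.

(i) Every point of the piece is within $O(1)$ of $\Pi$, by F5.

(ii) Within $O(1)$ of every point of $\Pi$, the piece has $p$-volume at least $(\ln2)^d$. This follows one coordinate at a time. Each fiber has length at least $\ln2$, and its finite endpoints are within $O(1)$ of the linear forms that define $\Pi$.

By (ii) and the boundedness of $y$ and $\Delta$, we have $p\ge0$ and $\langle\nu,p\rangle\ge0$ on $\Pi$. If $\langle\nu,\cdot\rangle$ vanishes on $\Pi$, then $\Delta$ is bounded away from zero on the piece. By A1 this does not happen for every piece. On any other piece, let
$$\lambda=\min\Big\{\sum_ip_i:\ p\in\Pi,\ \langle\nu,p\rangle\ge1\Big\}>0,$$
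and let $\Phi$ be the polytope of minimizers. It lies in the hyperplane $\langle\nu,p\rangle=1$.

Put $s=t-\langle\nu,p\rangle$ and $v=\sum_ip_i-\lambda t$. Then $\Delta/T\asymp e^s$ and $dx=e^{-\lambda t-v}dp$. By (i) and F5,
$$v\ge-\lambda s_+-C,\qquad\operatorname{dist}(p,t\Phi)\le C(1+s_++v_+).$$
Since $(1+\Delta/T)e^{-\Delta/T}\le Ce^{-(\lambda+1)s_+}$, it follows that
$$(1+\Delta/T)\,e^{-\Delta/T}\,dx\le Ce^{-\lambda t-c\operatorname{dist}(p,t\Phi)}\,dp .$$
Applying (ii) at order $t^\kappa$ well-separated points of $t\Phi$ gives $\int e^{-\Delta/T}dx\ge ct^\kappa e^{-\lambda t}$. This proves (7), even for the density multiplied by $1+\Delta/T$.

The integral of (7) is bounded, and the pieces where $\Delta$ is bounded away from zero contribute $O(e^{-c/T})$. This gives the first bound in (8). The second follows from
$$\partial g_T/\partial\ln T=g_T\,(\Delta-E_{g_T}[\Delta])/T .$$

Finally, suppose that the first coordinate vanishes on $\Phi$. Then (7) bounds the marginal density of $p_1$ by $Ce^{-c|p_1|}$. As $\theta_1$ is a constant, the law of $x_1$ on the piece is dominated by a fixed finite measure without atoms. But $g_T$ concentrates at $x^*$ by A1 and A2. Hence $g_T(\Omega)\to0$. ∎

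The condition on the first coordinate reduces by one the number of variables that must be interpolated. It is the reason that the exponent is $d-1$ rather than $d$.

**Lemma 6** Assume A1–A3 and let $\eta>0$. For each mode there is a template whose model satisfies $\|q-g_T\|\le\eta$ w.p.1, for all large $m$ and $L$ and all $T\in[2^{-L},2^{-L/2}]$.

*Proof.* It suffices to obtain the error $C\eta+o(1)$ with $C$ independent of $\eta$. Discard the pieces whose mass tends to zero, and consider one of the others.

*Choice of patches.* Let $W=\operatorname{span}\Phi$, with monomials $u$ as in Section 3.1. Write $p=ta+w$, where $a\in\operatorname{aff}\Phi$ and $w$ is orthogonal to the direction space of $\Phi$. By (7), the density of $(a,w)$ is at most
$$C\exp\big(-c|w|-ct\operatorname{dist}(a,\Phi)\big).\tag{9}$$
Also, $\ln u$ is a surjective linear function of $w$.

Apply Lemma 1 to $\Delta\mathbf 1_\Omega$, as a function of $y$. For $i\ge2$, apply it also to $\theta_i$, extended by zero, using the projection $W_i$ of $W$ to the first $i-1$ coordinates. Lemma 5 gives $W_i\ne\{0\}$. The corresponding vector $u^{(i)}$ therefore has
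$$i-1-\dim W_i\le d-2\tag{10}$$
coordinates, and $\ln u^{(i)}$ is a surjective linear function of $\ln u$.

Normality is invariant under positive scaling of $a$, and $0\notin\operatorname{aff}\Phi$. So all these functions are normal for almost every $(a,u)$ with $a\in\Phi$. By (9), apart from mass $\eta+o(1)$, the vector $w$ is bounded and $(a,u)$ lies in a fixed compact set of such pairs.

We can consequently cover all but $\eta+o(1)$ of the mass of the piece by finitely many non-overlapping regions $R$ on which the normal forms hold. Each region is defined by three conditions:

- the projection of $p$ on $W$ lies in a narrow rational polyhedral cone;
- $\ln u$ lies in a small rational box;
- $\sum_ip_i$ exceeds a large integer.

Discard the regions on which $\Delta\mathbf 1_\Omega\equiv0$. The others lie in $\Omega$. If they are small enough, (5) gives rational $c_R$ and $\nu_R$ with
$$\Delta\le c_Ry^{\nu_R}\le(1+\eta)\Delta\quad\text{on }R.$$

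Use these regions, from all retained pieces, as patches. With the exact shears, the unnormalized density (3) is at most $e^{-\Delta/T}$. On the covered set it is at least $(1-\eta\Delta/T)e^{-\Delta/T}$. By (8), the exact model is within $C\eta+o(1)$ of $g_T$.

*Stability.* By (7), apart from mass $o(1)$, the points of a patch satisfy $ct\le|p|\le Ct$ and lie farther than $T^2$ from its boundary in the coordinates $p$. At such points $y_i\ge T^C$, and (5) bounds the derivatives of $\theta_i$ by $T^{-C}$.

Suppose that $|\hat\theta_i-\theta_i|\le T^B$ almost everywhere there. Let $\hat\Psi$ be the resulting shear, and put $y'=\Psi^{-1}\hat\Psi(y)$. Then
$$|y_i'-y_i|\le T^B+T^{-C}|y'_{<i}-y_{<i}| .$$
For a sufficiently large fixed $B$, induction on $i$ gives $|p'-p|\le T^2$. Thus $y'$ lies in the patch and $h_j(y')/h_j(y)=1+O(T)$. Both shears preserve volume, so the perturbed model is within $o(1)$ of the exact one.

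*Computation.* When $ct\le|p|\le Ct$, every coordinate of $\sigma$ is at most $T^c$. Truncating (5) at a fixed order gives
$$\theta_i=\sum_{\beta}f_\beta(u^{(i)})\,\sigma^\beta+O(T^{B+1}).$$
This is a finite sum with fixed definable analytic coefficients $f_\beta$, and $|\sigma^\beta|\le T^{-C}$. It remains to compute these coefficients, and the constant $\theta_1$, within a fixed power of $T$.

By (9), we may subdivide the boxes for $\ln u$ and discard a further mass $\eta$ so that, on each remaining patch, $u^{(i)}$ lies in a closed box where Lemma 4 applies to every $f_\beta$. This does not affect $B$.

In on-demand mode, Lemma 4 answers each call with $O(L)$ evaluations. In stored mode, use tensor Chebyshev interpolation. By analyticity, degree $O(L)$ gives the required accuracy, and errors at the nodes are amplified at most polynomially in $L$. By (10) there are $O(L^{d-2})$ nodes, each costing $O(L)$ evaluations. Both programs respect their allowances for large $m$ and $L$. ∎

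### 3.4 The Main Upper Bounds

Most templates are useless for a given $H$. The next lemma shows that they cannot mislead the selection rule.

**Lemma 7** If some eligible model is within $\eta^2$ of $g_T$, then the selected model is within $3\eta$ of $g_T$, except with probability at most $m\,(4m^{-3}\eta^{-4})^{r/2}$.

*Proof.* Let $\alpha(q)=\int\sqrt{qg_T}$. The variable (4) has mean $\sqrt{Z_T}\,\alpha(q)$ and second moment at most $Z_T$, whatever $q$ is. By Chebyshev's inequality, a batch average has error above $\eta^2\sqrt{Z_T}$ with probability at most $m^{-3}\eta^{-4}$. The median does so with probability at most $(4m^{-3}\eta^{-4})^{r/2}$.

Suppose that no median has such an error. The standard inequalities
$$1-\alpha(q)\le\|q-g_T\|\le\sqrt{1-\alpha(q)^2}$$
show that the selected model has $\alpha\ge1-3\eta^2$. Its distance from $g_T$ is therefore at most $\sqrt6\,\eta$. ∎

**Theorem 1** Let $d\ge2$, assume A1–A3, and let $\eta>0$. There are $m_0$ and $T_0$, depending on $H$ and $\eta$, such that the fixed-temperature procedure is $\eta$-accurate for all $m\ge m_0$, $T\le T_0$ and $N\ge1$. It uses at most
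$$4d\,m^6\,L\min\{N,L^{d-2}\}$$
evaluations.

*Proof.* Lemmas 6 and 7, applied with a smaller accuracy parameter and $r=1$, give $E\|q-g_T\|\le\eta$ for the selected model. This implies (2).

Stored mode uses at most $m^2L^{d-1}+m^4$ evaluations. In on-demand mode there are at most $m^4$ test points, each costing at most $2dm^2L+1$ evaluations. The $N$ outputs cost at most $dmL$ each. ∎

**Theorem 2** Let $d\ge2$, and let $T_k>0$ be a deterministic schedule with $T_k\to0$ and
$$\ln(1/T_k)=o\big(k^{1/(d-1)}\big).\tag{11}$$
The parameters of SMAS can be chosen from $d$ and the schedule alone so that, for every $H$ satisfying A1–A3,
$$\|q_k-g_{T_k}\|\to0$$
in probability. If $d\ge3$, the convergence holds w.p.1.

*Proof.* Stage $b$ uses at most $2m_b^52^{b(d-1)}$ evaluations. The first $b$ stages therefore use at most $n_b=4m_b^52^{b(d-1)}$.

Let $k_b$ be the first $k$ with $T_k\le2^{-2^{b-1}}$. By (11), $k_b/2^{b(d-1)}\to\infty$. Choose $m_b\le b$ increasing to infinity slowly enough that $n_b/k_b\to0$, and set
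$$\delta_k=\min\Big\{1,\ \sup_{b:\,k_b\ge k}4n_b/k_b\Big\}.$$
Then $\delta_k\downarrow0$. For large $b$, the expected number of background evaluations before iteration $k_b$ is at least $2n_b$. Chernoff's bound and the Borel–Cantelli lemma show that, w.p.1, every sufficiently late stage finishes before it is needed.

Fix $\eta>0$. By Lemmas 6 and 7, each selection in a late stage has error at most $3\eta$, except with probability
$$\pi_b=m_b\,(4m_b^{-3}\eta^{-4})^{2^{b(d-2)}/2}\longrightarrow0 .$$
When the selection used at iteration $k$ succeeds, (8) gives
$$\|q_k-g_{T_k}\|\le\delta_k+3\eta+C/m_b .$$
This proves convergence in probability. If $d\ge3$, then $\sum_bm_b2^b\pi_b<\infty$, so w.p.1 only finitely many selections fail. ∎

Together with (8), Theorem 2 also shows that $(H(x^*)-H(X_k))/T_k$ is bounded in probability.

## 4 EXTREMAL EXAMPLES

We now show that both upper bounds are sharp. The procedures below may be randomized and adaptive, may use unlimited computation, and observe exact values. The underlying count, $L^{d-2}$ coefficients with $L$ bits each, is the classical metric entropy of analytic functions (Kolmogorov and Tikhomirov 1959).

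Put $n=d-2$. Let $\xi_\beta$, $\beta\in\mathbb N^n$, be independent and uniform on $[-1,1]$, and define
$$\gamma(s)=\frac12+\frac14\Big(\frac34\Big)^{n}\sum_\beta\xi_\beta\,4^{-|\beta|}s^\beta,\qquad s\in[0,1]^n .$$
This function is analytic near the cube and takes values in $[\frac14,\frac34]$. When $n=0$ it is a constant. For an integer $K\ge1$, consider the sheet
$$\Sigma_\gamma=\big\{(r,rs,rv):\ 0<r\le\tfrac14,\ s\in[0,1]^n,\ |v-\gamma(s)|\le r^K\big\}.$$
Let $H_\gamma=-r$ on the sheet, $H_\gamma(0)=0$, and $H_\gamma=-1$ elsewhere. Every $H_\gamma$ satisfies A1–A3 with $x^*=0$. At any given point it has at most two possible values as $\gamma$ varies.

Under $g_T$, conditionally on lying in the sheet, $s$ is uniform and $r$ has density proportional to $r^{n+1+K}e^{-r/T}$. Call a point of the sheet a *hit* if $r\le\sqrt T$. The probability of a hit tends to one as $T\to0$, uniformly in $\gamma$.

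**Theorem 3** Let $d\ge2$, $\eta\in(0,1)$ and $M>0$. Suppose that $T_j\to0$ and that, for each $j$, a procedure produces $N_j$ points using at most
$$ML_j\min\{N_j,L_j^{d-2}\}$$
evaluations, where $L_j=\lceil\log_2(1/T_j)\rceil$. Then there is a single $H$ satisfying A1–A3 such that, for infinitely many $j$, the output is not $\eta$-accurate at $T_j$.

*Proof.* Drop the index $j$. We may keep only the first $\min\{N,L^n\}$ outputs, so assume $N\le L^n$. Put $\delta=(1-\eta)/4$ and
$$\phi(s)=(s^\beta)_{\beta\in\{0,\dots,L\}^n}\in\mathbb R^D,\qquad D=(L+1)^n .$$
In this proof, the constants $C_i$ depend only on $d$ and $\delta$.

For $n\ge1$, Brudnyi and Ganzburg (1973) show that
$$\sup_{[0,1]^n}|P|\le(4n/\delta)^{\deg P}\sup_E|P|$$
for every polynomial $P$ and every $E\subset[0,1]^n$ of volume at least $\delta$. The coefficient norm of $P$ is at most $C_0^{\deg P}$ times the left side. Hence, for every unit vector $a$,
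$$|\langle a,\phi(s)\rangle|\ge2^{-C_1L}\quad\text{outside a set of volume at most }\delta.\tag{12}$$
For $n=0$ this is trivial.

An output of the form $(r,rs,rv)$, with $r>0$ and $s\in[0,1]^n$, has the vector $\phi(s)$. Call it *new* if this vector is at distance at least $2^{-C_1L}$ from the span of the vectors of earlier outputs. That span is a proper subspace, because $N\le D$. Apply (12) to a unit vector orthogonal to it. For small $T$, a draw from $g_T$ is a new hit with probability at least $1-2\delta$, whatever the earlier outputs were.

If the procedure is $\eta$-accurate for $H_\gamma$, each output is therefore a new hit with probability at least $1-2\delta-\eta=2\delta$. It follows that, for this $\gamma$,
$$P(\text{at least }\delta N\text{ outputs are new hits})\ge\delta.\tag{13}$$

We next bound the probability of this event when $\gamma$ is random. Fix an output sequence and $h\ge\delta N$ of its new points. By Gram–Schmidt, their vectors span a parallelepiped of volume at least $2^{-C_1Lh}$. By the Cauchy–Binet formula, some $h\times h$ minor has absolute value at least $2^{-C_1Lh}D^{-h/2}$.

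Condition on all coefficients of $\gamma$ except the $h$ that belong to this minor. These are independent, with densities at most $2^{C_2L}$. If all the chosen points are hits, each corresponding value $\gamma(s)$ lies in a prescribed interval of length $2T^{K/2}\le2\cdot2^{-KL/4}$. A linear change of variables bounds the probability of this by $2^{-(K/4-C_3)Lh}$.

Once its internal randomness is fixed, the procedure has at most $2^{MLN}$ possible output sequences. Each sequence has at most $2^N$ subsets. Thus, for $K>4C_3$, the probability in (13), averaged over $\gamma$, is at most
$$2^{MLN+N-(K/4-C_3)L\delta N}.$$
Choose $K$, depending only on $d$, $\eta$ and $M$, so that this is at most $2^{-L}$.

By Markov's inequality, the set of $\gamma$ for which the procedure is $\eta$-accurate has probability at most $2^{-L}/\delta$. Pass to a subsequence on which $L_j$ is strictly increasing. By the Borel–Cantelli lemma, for almost every $\gamma$ only finitely many procedures in this subsequence are $\eta$-accurate. ∎

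**Corollary 1** Let $d\ge2$, and let $T_k\to0$ be a deterministic schedule for which (11) fails. Consider any algorithm whose model $q_k$ is determined by at most $k$ evaluations and internal randomness. For every $\eta<1$ there is an $H$ satisfying A1–A3 with
$$\limsup_{k\to\infty}E\|q_k-g_{T_k}\|\ge\eta .$$

*Proof.* For some $M$ and infinitely many $k$, we have $k\le ML_k^{d-1}$, where $L_k=\lceil\log_2(1/T_k)\rceil$. For these $k$, construct $q_k$ and draw $L_k^{d-2}$ independent points from it. The draws need no further evaluations, and they are $\eta$-accurate whenever $E\|q_k-g_{T_k}\|\le\eta$. Now apply Theorem 3. ∎

## 5 CONCLUSIONS

For bounded subanalytic objectives satisfying A1 and A2, one candidate per iteration is enough to track the Boltzmann distributions in total variation. Condition (11) identifies exactly the schedules for which one algorithm can do so over the whole class. The limit comes from the information needed to describe the near-optimal region, so neither a richer model family nor the removal of ratio bias can overcome it.

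The results are asymptotic, and we give no bound on their constants. The lower-bound examples are discontinuous, and continuous objectives may permit faster cooling. It also remains open whether the same orders hold in Kullback–Leibler divergence, and whether a practical method can attain them.
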